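\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\proofend}{\hbox{}\hfill$\Box$\medskip}

\begin{document}

\title{Robustness without Tie Breaking\\ for Checkable Problems on the Real RAM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{null case} of a weighted problem is a set of instances whose weight vectors have no interior point. Jacobs proved that null cases may be left out of the analysis of an algorithm, provided that the algorithm breaks ties by symbolic perturbation. Such a tie breaking policy always exists. However, the general methods for computing one become slower with the degree of the algorithm's tests, and this degree can be exponential in the running time.

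We remove the hypothesis on tie breaking, at a price that does not depend on the degree. We work on the unit-cost real RAM with square roots and rational constants, and with convex weight domains that contain the open unit cube. Suppose that, outside some null case, an algorithm on $n$ weights finds within $T\ge n$ steps a solution meeting a closed guarantee, such as optimality or a continuous cost bound. Suppose also that the guarantee and membership in the domain can be checked in $T$ steps. Then $4n$ black-box calls and $O(nT)$ steps suffice to meet the guarantee on every instance. The transformation is deterministic, and it extends to randomized algorithms. For approximation algorithms no checker is needed if the costs are locally Lipschitz and are integer combinations, with polynomially many bits, of polynomially many efficiently computable features.

Both results rest on a counting theorem: $k$ real numbers give rise to fewer than $2k$ widely separated orders of magnitude of bounded algebraic complexity.
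\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $f$ be a polynomial in $n$ variables, and let $r$ be a point with $f(r)\ne0$. For every $w\in\RR^n$, the sign of $f(w+t(r-w))$ is nonzero and constant for all sufficiently small $t>0$.

Now take an algorithm $A$ that has been proved correct only for inputs that are not degenerate. The observation suggests running $A$ on $w+t(r-w)$ in place of $w$. The difficulty is to say which $t$ is sufficiently small. No value fixed in advance will do, even for finding the smaller of two numbers, since their difference may be smaller still. Symbolic perturbation avoids the question by keeping $t$ as a formal variable, and it pays for this by computing with polynomials in $t$.

\paragraph{Motivation.}
The main theorem of Jacobs~\cite[Theorem~2]{Jacobs} says that a deterministic algorithm which breaks ties by symbolic perturbation is \emph{robust}. This means that feasibility, resource bounds and continuous cost bounds carry over from the complement of any null case to all instances. If the algorithm breaks ties in another way, the theorem says nothing. Jacobs also proves that a suitable policy exists for every algorithm, but that proof gives no way of computing it.

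Explicit policies are known from computational geometry~\cite{Yap,EC,Seidel,IG}. The best of the general ones slow down a test by a factor polynomial in its degree. For tests of constant degree this is satisfactory. But an algorithm can reach degree $2^{\Omega(T)}$ in $T$ steps, for instance by repeated squaring or by Newton iteration, and then these bounds are exponential. So they do not show that a problem is solvable in polynomial time as soon as it is so outside a null case.

\paragraph{Our contribution.}
We prove this implication for two classes of problems. Throughout, the machine is a unit-cost real RAM, and the weight domain is convex and contains $(0,1)^n$. Nothing is assumed about the behavior of $A$ in the null case, where it may err, abort or run forever. The null case need not be known.

Our main result, Theorem~\ref{thm:main}, concerns closed guarantees that can be checked. If $A$ meets the guarantee in $T$ steps outside a null case, and the checker takes $T$ steps, then the guarantee can be met everywhere in $O(nT)$ steps. If $A$ is randomized and succeeds with probability $p$, we obtain an algorithm that never errs and takes $O(nT/p)$ expected steps. A checker exists for the cost bounds in Jacobs's theorem whenever the ingredients of the problem and the bound can be evaluated. For exact optimization in polynomial time, under the same proviso, the existence of a checker is also necessary.

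Approximation ratios for hard problems usually cannot be checked. Theorem~\ref{thm:approx} does without a checker when the costs are locally Lipschitz and are small integer combinations of a list of computable features. This covers linear costs, makespans and Euclidean lengths.

We do not simulate an infinitesimal. We try a real value of $t$ and check the answer against the unperturbed input. We show that each failure exhibits a very small number that is algebraic of bounded complexity over the data, and we take the next $t$ far below that number. The data support only $O(n)$ such orders of magnitude, so there are only $O(n)$ failures.

\paragraph{Paper organization.}
Section~\ref{sec:math} proves the bound on orders of magnitude, and Section~\ref{sec:model} fixes the model. The main theorem is proved in Section~\ref{sec:main} and applied in Section~\ref{sec:example}. Section~\ref{sec:approx} treats approximation without a checker. Section~\ref{sec:summary} discusses the hypotheses and the earlier work on which we draw.

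\section{Mathematical background}
\label{sec:math}

We write $\|\cdot\|$ for the maximum norm. A polynomial has \emph{type $(D,H)$} if its coefficients are integers, its total degree is at most $D$, and the absolute values of its coefficients sum to at most $H$.

We use two classical results. The first is quantifier elimination for one block of quantifiers~\cite[Theorem~14.16]{BPR}. The second is Siegel's lemma~\cite[Lemma~2.9.1]{BG}.

\begin{fact}
\label{fact:qe}
There is an absolute integer constant $\kappa$ with the following property. Let $k,\ell\ge1$, and let $\Psi(x,z)$ be a Boolean combination of sign conditions on polynomials of degree at most $2$ with coefficients in $\{0,\pm1,\pm2\}$. Then $\{x\in\RR^\ell\mid\exists z\in\RR^k:\Psi(x,z)\}$ is defined by a Boolean combination of sign conditions on finitely many polynomials of type $(2^{\kappa k},2^{2^{\kappa k\ell}})$.
\end{fact}

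\begin{fact}
\label{fact:siegel}
Consider at most $N/2$ homogeneous linear equations in $N$ unknowns, with integer coefficients of absolute value at most $R$, where $R\ge1$. They have a nonzero integer solution with entries of absolute value at most $NR$.
\end{fact}

We also need an elementary estimate.

\begin{lemma}
\label{lemma:small}
If $g\ne0$ is a univariate polynomial of type $(D,H)$ and $0<s\le1/(2H)$, then $|g(s)|\ge s^D/2$.
\end{lemma}

\paragraph{Proof.}
Let $cs^i$ be the nonzero term of least degree. Then $|g(s)|\ge s^i(|c|-sH)\ge s^i/2\ge s^D/2$.
\proofend

\begin{definition}
A real number $z$ is \emph{$(D,H)$-algebraic over $u\in\RR^k$} if there is a polynomial $g$ of type $(D,H)$ in $k+1$ variables such that $g(u,z)=0$ and $g(u,\cdot)$ is not the zero polynomial.
\end{definition}

A positive number of this kind can be arbitrarily small, because $u$ is arbitrary. Indeed, the coordinates of $u$ may lie on $k$ scales that are as far apart as we like. The next theorem says that there cannot be many more scales than that. Its bounds do not depend on $u$.

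\begin{theorem}
\label{thm:scales}
Let $k,D,H$ be positive integers and $d=4kD$. Let
\[
E\ge 2kd(D+1)+1,\qquad 0<\theta\le\frac{1}{2D\,d^{4k}H^{2kd}}\ .
\]
For no $u\in\RR^k$ are there $2k$ positive numbers $z_1,\ldots,z_{2k}$, all $(D,H)$-algebraic over $u$, with $z_1\le\theta$ and $z_{j+1}\le z_j^E$ for $1\le j<2k$.
\end{theorem}

\paragraph{Proof.}
Suppose that such numbers exist. Put $N=d^{2k}$, $R=H^{2kd}$ and $\eta=1/(2N^2R)$. Then $Dz_j\le\eta<1$ for all $j$.

\emph{Step 1: replacing the $z_j$ by values of rational functions.}
Fix $j$, and write the equation of $z_j$ as $\sum_{i=0}^Dc_i(u)z_j^i=0$. The terms of this sum are not all zero. Let $i<i'$ be the indices of two terms of largest absolute value. The larger of the two is at most $D$ times the other in absolute value, so both are nonzero. Put $f_j=c_i$ and $h_j=c_{i'}$. These polynomials have type $(D,H)$, and $y_j=f_j(u)/h_j(u)$ satisfies
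\[
z_j^{D+1}\le z_j^D/D\le|y_j|\le Dz_j\le\eta\ .
\]
For $j>1$ we have $|y_j|\le Dz_{j-1}^E\le\eta\,z_{j-1}^{2kd(D+1)}$, while $|y_i|\ge z_{j-1}^{D+1}$ for all $i<j$. Hence
\begin{equation}
\label{eq:rapid}
|y_j|\le\eta\prod_{i<j}|y_i|^d\qquad\text{for }j=1,\ldots,2k\ .
\end{equation}

\emph{Step 2: a relation among the $y_j$.}
For each of the $N$ vectors $e\in\{0,\ldots,d-1\}^{2k}$ let
\[
F_e=\prod_{j=1}^{2k}f_j^{e_j}h_j^{d-1-e_j}\ .
\]
This is a polynomial in $k$ variables, of degree less than $2kdD=d^2/2$, with coefficients of absolute value at most $R$. At most $(d^2/2)^k\le N/2$ monomials have degree less than $d^2/2$. By Fact~\ref{fact:siegel} there are integers $\lambda_e$, not all zero, with $|\lambda_e|\le NR$ and $\sum_e\lambda_eF_e=0$. Evaluating at $u$ and dividing by $\prod_jh_j(u)^{d-1}$ gives
\begin{equation}
\label{eq:relation}
\sum_e\lambda_e\,y^e=0,\qquad\text{where }y^e=\prod_jy_j^{e_j}\ .
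\end{equation}

\emph{Step 3: one term dominates.}
Order the vectors $e$ by comparing the last coordinate in which they differ. Let $e^*$ be the least vector with $\lambda_{e^*}\ne0$. Let $e$ be any other vector with $\lambda_e\ne0$, and let $j$ be the last coordinate in which it differs from $e^*$. Then $e_j>e_j^*$, and (\ref{eq:rapid}) gives
\[
|y^e/y^{e^*}|\le|y_j|\prod_{i<j}|y_i|^{-d}\le\eta\ .
\]
Now (\ref{eq:relation}) yields $1\le|\lambda_{e^*}|\le N\cdot NR\cdot\eta=1/2$, a contradiction.
\proofend

We shall apply the theorem with $k=2n$, $D=2^{O(T)}$ and $H=2^{2^{O(nT)}}$, where $n\le T$. We can then choose
\begin{equation}
\label{eq:parameters}
E=2^{i}\ \text{ with }\ i=O(T),\qquad\theta=2^{-2^{i'}}\ \text{ with }\ i'=O(nT)\ .
\end{equation}
So $\theta$ is obtained from $1/2$ by $O(nT)$ squarings, and an $E$-th power takes $O(T)$ squarings. Here and below, the constants hidden in $O(\cdot)$ are absolute.

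\section{Weighted problems and real algorithms}
\label{sec:model}

As in~\cite{Jacobs}, a problem is a set of \emph{structures}. A structure $S$ is a discrete object. It determines a number $n\ge1$ of weights, a domain $W\subseteq\RR^n$, a set $L$ of feasible solutions encoded as strings, and for each $l\in L$ a continuous function $\cost(\cdot,l)$ on $W$. An instance is a pair $(S,w)$ with $w\in W$. A \emph{null case} specifies for each structure a subset of $W$ without interior points. We usually fix $S$ and omit it from the notation.

\emph{We assume that $W$ is convex and contains $(0,1)^n$.} The whole space and the positive and nonnegative orthants have this property. The cone of metrics and products of full-dimensional simplices acquire it after a translation or a scaling of the weights.

\begin{definition}
A \emph{closed guarantee} assigns to each $l\in L$ a set $G_l\subseteq W$ that is closed relative to $W$. For strings $l\notin L$ we put $G_l=\emptyset$. We call $l$ \emph{good} for $w$ if $w\in G_l$.
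\end{definition}

The condition $\cost(w,l)\le b(w)$ is a closed guarantee for every continuous $b$. So is the condition that $\cost(w,l)\le c\cdot\cost(w,l')$ for all $l'\in L$. It expresses that $l$ is a $c$-approximation, and for $c=1$ that $l$ is optimal.

An algorithm is a program for a \emph{real RAM}, which has discrete memory and real registers. In one step it can do a discrete operation, copy a register, load $0$ or $1$, apply one of $+,-,\times,\div,\sqrt{\ }$, or branch three ways on the sign of a register. A randomized algorithm can also toss a fair coin. Sign tests are the only way in which real numbers affect the discrete memory; in particular, there is no floor function. We adopt the convention that every divisor and radicand is tested before it is used, and that the program aborts if the operation is illegal. Outputs are discrete. A time bound $T=T(S)\ge n$ is supplied together with the structure.

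\begin{definition}
An algorithm \emph{succeeds} at $w$ if it returns within $T$ steps a solution that is good for $w$. A \emph{checker} is a deterministic algorithm that, given $S$, a string $l$ and any $x\in\RR^n$, reports within $T$ steps whether $x\in G_l$, $x\in W\setminus G_l$, or $x\notin W$.
\end{definition}

Fix the discrete input of a program and stop it after $T$ steps. It then unrolls into a finite tree. A \emph{path} in this tree records the outcomes of the tests and coin tosses, and it determines the output. We say that $x$ \emph{follows} a path if the run on $x$ with the recorded coin tosses has the recorded test outcomes.

Introduce one variable for each number computed along a path. Each operation becomes an equation of degree at most two. For example, $z=x\div y$ becomes $zy=x$, and $z=\sqrt x$ becomes $z^2=x$ together with $z\ge0$. Each test becomes a sign condition. Thus ``$x$ follows the path'' is expressed by a formula as in Fact~\ref{fact:qe} with $T$ quantified variables. We call it the \emph{path formula}.

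\begin{lemma}
\label{lemma:computed}
A number $z$ that is computed in at most $T'$ steps from the real input $w\in\RR^n$ is $(2^{\kappa T'},2^{2^{\kappa(n+1)T'}})$-algebraic over $w$.
\end{lemma}

\paragraph{Proof.}
Consider the pairs $(x,\zeta)$ such that $x$ follows the path of the given run and $\zeta$ is the resulting content of the register in question. Apply Fact~\ref{fact:qe} to this set. Its fiber over $w$ is $\{z\}$. Suppose that each of the resulting polynomials $g$ had $g(w,\cdot)\equiv0$ or $g(w,z)\ne0$. Then all signs of the $g(w,\cdot)$ would be constant near $z$, and the fiber would contain an interval.
\proofend

\section{Null cases and checkable guarantees}
\label{sec:main}

Fix a closed guarantee, a number $p>0$, and an algorithm $A$ that succeeds with probability at least $p$ at every instance outside some null case. For deterministic algorithms $p=1$.

We first replace the unknown null case by an algebraic set. Apply Fact~\ref{fact:qe} to all path formulas of $A$, stopped after $T$ steps, and let $\mathcal F$ be the set of nonzero polynomials obtained. This set is finite, and its members have type
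\[
(D_1,H_1)=(2^{\kappa T},2^{2^{\kappa nT}})\ .
\]
We call a point \emph{regular} if no member of $\mathcal F$ vanishes there. The set $\mathcal F$ is used only in the analysis.

\begin{lemma}
\label{lemma:regular}
At every regular interior point $x$ of $W$, algorithm $A$ succeeds with probability at least $p$.
\end{lemma}

\paragraph{Proof.}
The members of $\mathcal F$ have constant signs near $x$. So all points near $x$ follow the same paths as $x$, and $A$ has the same output distribution on all of them. Only finitely many outputs occur. Since the guarantee is closed, an output that is not good for $x$ is not good for any point sufficiently near $x$. Hence $x$ has a neighborhood in $W$ on which the success probability is at most that at $x$. This neighborhood contains a point outside the null case.
\proofend

The next lemma combines Kronecker substitution with Seidel's idea of perturbing towards one nondegenerate input~\cite{Seidel}.

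\begin{lemma}
\label{lemma:direction}
A regular point $r\in(0,1)^n$, depending only on $n$ and $T$, can be computed in $O(nT)$ steps. Moreover, let $w\in W$, let $0<\delta,t\le1$, and put $v=\delta(r-w)$. Then $w+tv$ is an interior point of $W$. If it is not regular, then $t$ is $(2D_1,2^{D_1}H_1)$-algebraic over $(w,v)\in\RR^{2n}$.
\end{lemma}

\paragraph{Proof.}
Let $K=2D_1$, $r_1=1/(2H_1)$ and $r_{i+1}=r_i^K$. These numbers are computed with $O(nT)$ squarings. For $f\in\mathcal F$, the substitution $f(Y,Y^K,\ldots,Y^{K^{n-1}})$ sends distinct monomials to distinct monomials. The result is a nonzero univariate polynomial with the same nonzero coefficients as $f$. Lemma~\ref{lemma:small} gives $f(r)\ne0$.

The point $w+tv=(1-\delta t)w+\delta tr$ is interior because $W$ is convex and $r$ is interior. Suppose that $f(w+tv)=0$ for some $f\in\mathcal F$. The polynomial $g(X,X',Z)=f(X+ZX')$ has type $(2D_1,2^{D_1}H_1)$. It satisfies $g(w,v,t)=0$ and $g(w,v,1/\delta)=f(r)\ne0$.
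\proofend

A solution that is good for a perturbed input may still be rejected for $w$. We show that the rejecting run then tells us how far $w$ is from $G_l$, at least. This is an effective {\L}ojasiewicz inequality (compare~\cite{Solerno}). It holds however the checker treats its own ties.

\begin{lemma}
\label{lemma:clearance}
Suppose that the guarantee has a checker. Given $l$ and $w\in W\setminus G_l$, one can compute in $O(T)$ steps a number $\rho(w,l)>0$ such that
\[
t>0\ \text{ and }\ w+t(r-w)\in G_l\quad\Longrightarrow\quad t\ge\rho(w,l)\ .
\]
The only real input of this computation is $w$.
\end{lemma}

\paragraph{Proof.}
Run the checker on $(l,w)$, and let $\pi$ be its path. Let $\mu$ be the minimum of $1/2$, of $1/(1+\|w\|)$, and of the absolute values of all nonzero numbers tested in this run. With $D_0=2^{8\kappa T}$, put
\[
\rho(w,l)=\mu^{(D_0+1)^2+1}\ .
\]
Repeated squaring computes this in $O(T)$ steps. Since $\|r-w\|\le1/\mu$, it suffices to prove
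\begin{equation}
\label{eq:distance}
\|w-y_0\|\ge\mu^{(D_0+1)^2}\qquad\text{for every }y_0\in G_l\ .
\end{equation}
Fix $y_0$. Let $Y\subseteq G_l$ be the set of points that follow the same path of the checker as $y_0$.

For $s>0$, let $X_s$ be the set of points $x$ with $\|x\|\le1/s$ that follow $\pi$ \emph{with margin $s$}. This means that the tested values that are positive on $\pi$ are at least $s$, the negative ones are at most $-s$, and the others are zero. We have $X_s\subseteq W\setminus G_l$, and $w\in X_s$ for $s\le\mu$.

The set $X_s$ is compact. To see this, start from the cube $\|x\|\le1/s$ and impose the conditions in the order in which they occur on $\pi$. By induction, the current set is closed and all numbers computed so far are continuous functions on it. Indeed, each new condition is a closed condition on a continuous function. Each new operation preserves continuity, because divisors have already been bounded away from zero and radicands are nonnegative.

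Since $G_l$ is closed relative to $W$, its closure in $\RR^n$ does not meet $W\setminus G_l$. So for $0<s\le\mu$ the distance $\Delta(s)$ between $X_s$ and $Y$ is finite and positive. Consider
\[
\Omega=\{(s,\xi)\in\RR^2\mid s>0,\ \exists x\in X_s\ \exists y\in Y:\ \|x-y\|\le\xi\}\ .
\]
Using the two path formulas, and the inequalities $-1\le sx_i\le1$ and $-\xi\le x_i-y_i\le\xi$, we can write $\Omega$ as in Fact~\ref{fact:qe}. There are two free variables and at most $2n+2T\le4T$ quantified ones. Hence $\Omega$ is defined by sign conditions on polynomials of type $(D_0,2^{D_0})$.

Now take $s=\mu^{D_0+1}$, so that $s\le\mu$ and $s\le2^{-D_0-1}$. Write $\Delta=\Delta(s)$. The fiber of $\Omega$ over $s$ contains every $\xi>\Delta$ and no $\xi<\Delta$. Therefore one of the defining polynomials $g$ has $g(s,\Delta)=0$ and $g(s,\cdot)\not\equiv0$. Write $g(s,\xi)=\sum_ic_i(s)\xi^i$, and let $j$ be least with $c_j(s)\ne0$. If $\Delta\le1$, then Lemma~\ref{lemma:small} gives
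\[
s^{D_0}/2\ \le\ |c_j(s)|\ \le\ \Delta\sum_{i>j}|c_i(s)|\ \le\ \Delta\,2^{D_0}\ ,
\]
and so $\Delta\ge s^{D_0+1}$. This bound also holds if $\Delta>1$. As $\|w-y_0\|\ge\Delta$, inequality (\ref{eq:distance}) follows.
\proofend

We can now prove the main theorem.

\begin{theorem}
\label{thm:main}
Consider a problem whose domains are convex and contain $(0,1)^n$, and a closed guarantee with a checker that takes $T\ge n$ steps. Let $A$ be a real RAM algorithm and $\mathcal C$ a null case. There is an algorithm $B$, which uses $A$ only as a black box and tosses no coins of its own, with the following properties.
\begin{itemize}
\item[a)] Suppose that $A$ is deterministic and returns a good solution within $T$ steps on every instance outside $\mathcal C$. Then $B$ returns a good solution on every instance, with at most $4n$ calls of $A$ and $O(nT)$ steps in total.
\item[b)] Suppose that $A$ is randomized and returns a good solution within $T$ steps with probability at least $p>0$ on every instance outside $\mathcal C$. Then on every instance $B$ halts with probability one, and its output is always good. It makes at most $4n/p$ calls and $O(nT/p)$ steps in expectation.
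\end{itemize}
\end{theorem}

The following corollary gives the counterparts of the cost bound and optimality statements of~\cite{Jacobs}.

\begin{corollary}
\label{cor:main}
Consider a problem with domains as above. Suppose that membership in $W$, membership in $L$, and $\cost$ can be computed in $T\ge n$ steps. For deterministic real RAM algorithms the following holds.
\begin{itemize}
\item[c)] Let $b$ be continuous on $W$ and computable in $T$ steps. If a feasible solution of cost at most $b(w)$ can be found in $T$ steps outside a null case, then one can be found in $O(nT)$ steps on every instance.
\item[d)] Let $T$ be polynomial in the size of the structure. An optimal solution can be found in polynomial time on every instance if and only if one can be found in polynomial time outside a null case and optimality can be checked in polynomial time.
\end{itemize}
\end{corollary}

\paragraph{Proof of Theorem~\ref{thm:main}.}
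Let $w\in W$ be the input, let $r$ be the point from Lemma~\ref{lemma:direction}, and put $v=r-w$. By Lemmas~\ref{lemma:computed}, \ref{lemma:direction} and~\ref{lemma:clearance}, there are $D=2^{O(T)}$ and $H=2^{2^{O(nT)}}$, depending only on $n$ and $T$, such that the following numbers are all $(D,H)$-algebraic over $u=(w,v)\in\RR^{2n}$:
\begin{itemize}
\item every $t\in(0,1]$ for which $w+tv$ is not regular;
\item every number $\rho(w,l)$.
\end{itemize}
Choose $E$ and $\theta$ for $k=2n$, $D$ and $H$ as in (\ref{eq:parameters}). Algorithm $B$ sets $t_1=\theta$ and performs the following round for $j=1,2,\ldots$
\begin{enumerate}
\item Run $A$ on $w+t_jv$ for at most $T$ steps, with fresh coins.
\item If $A$ returns a string $l$, run the checker on $(l,w)$. If $w\in G_l$, return $l$; otherwise put $\rho_j=\rho(w,l)$. If $A$ returns nothing, put $\rho_j=1$.
\item Put $t_{j+1}=\min\{t_j,\rho_j\}^E$.
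\end{enumerate}
Any output of $B$ is good for $w$. Computing $r$ and $\theta$ takes $O(nT)$ steps, and each round takes $O(T)$ steps. It remains to count the rounds.

Call round $j$ \emph{productive} if $w+t_jv$ is not regular, or if $A$ returns a solution that is good for $w+t_jv$. By Lemmas~\ref{lemma:regular} and~\ref{lemma:direction}, each round is productive with probability at least $p$, conditioned on all earlier rounds.

To every productive round $j$ in which $B$ does not stop we assign a number $z(j)$. If $w+t_jv$ is not regular, we put $z(j)=t_j$. Otherwise $A$ has returned some $l$ with $w+t_jv\in G_l$ and $w\notin G_l$. We then put $z(j)=\rho_j$, which is at most $t_j$ by Lemma~\ref{lemma:clearance}. In both cases $z(j)$ is positive and $(D,H)$-algebraic over $u$, and
\[
\min\{t_j,\rho_j\}\le z(j)\le t_j\le\theta\ .
\]
If $j<j'$ are two such rounds, then $z(j')\le t_{j'}\le t_{j+1}\le z(j)^E$. By Theorem~\ref{thm:scales} there are fewer than $4n$ such rounds. Counting the round in which $B$ stops, every execution has at most $4n$ productive rounds.

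In case a) all rounds are productive, which proves the claim. In case b) we obtain
\[
p\sum_{j\ge1}\Pr[\text{round $j$ is executed}]\le\sum_{j\ge1}\Pr[\text{round $j$ is executed and productive}]\le4n\ .
\]
So the expected number of rounds is at most $4n/p$.
\proofend

\paragraph{Proof of Corollary~\ref{cor:main}.}
For c), a checker tests $x\in W$, $l\in L$ and $\cost(x,l)\le b(x)$ in $O(T)$ steps. In d), sufficiency is Theorem~\ref{thm:main}. For necessity, a feasible solution is checked by computing an optimal one and comparing the two costs.
\proofend

\section{An example}
\label{sec:example}

We consider discounted Markov decision processes in which the transition data are part of the weights. The costs are then rational functions of the weights.

A structure consists of states $1,\ldots,k$, each with its own finite nonempty set of actions. An action $a$ has a charge $c_a\in\RR$ and discounted transition probabilities $q_{a1},\ldots,q_{ak}\ge0$ with $\sum_jq_{aj}<1$. We take the numbers $c_a$ and $kq_{aj}$ as the $n$ weights. The domain is then convex and contains $(0,1)^n$.

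A solution $l$ selects one action for each state. Let $Q_l$ and $c_l$ be the matrix and the vector formed by the selected actions, and let $y_l=(I-Q_l)^{-1}c_l$. The cost of $l$ is the sum of the entries of $y_l$. It is continuous on the domain.

Optimality is characterized by Bellman's inequalities:
\[
(y_l)_i\le c_a+\sum_jq_{aj}(y_l)_j\qquad\text{for every state $i$ and every action $a$ of $i$.}
\]
Indeed, for any solution $l'$ we have
\[
y_{l'}-y_l=(I+Q_{l'}+Q_{l'}^2+\cdots)(c_{l'}+Q_{l'}y_l-y_l)\ .
\]
If all the inequalities hold, this vector is nonnegative. If one fails, and $l'$ arises from $l$ by switching to the action concerned, the vector is nonpositive and nonzero. So Gaussian elimination gives a checker with $O(k^3+n)$ steps.

Now let $A$ be any deterministic algorithm for this problem. Suppose it has been proved to find an optimal solution in $T\ge n$ steps under the assumption that the $n$ weights are algebraically independent over the rationals. Such weight vectors are dense, so the remaining ones form a null case. This null case contains every instance with a zero transition probability, every instance in which two actions share a discount factor $\sum_jq_{aj}$, and every instance with a rational weight. Nevertheless, Theorem~\ref{thm:main} solves all instances in $O(n(T+k^3))$ steps.

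No inspection of $A$ is needed. It may take square roots, or square matrices so often that its tests have exponential degree.

\section{Approximation without a checker}
\label{sec:approx}

In Section~\ref{sec:main} the checker revealed the relevant scales of $w$ one at a time. For many cost functions we can get below all of them at once.

\begin{definition}
\label{def:features}
A problem has \emph{$m$ features with $\sigma$-bit coefficients} if, for each structure, $L$ is finite and nonempty and there are maps $\varphi:W\to\RR^m$ and $\Lambda:W\to[1,\infty)$ with the following properties.
\begin{itemize}
\item[i)] For all $w\in W$ and $l\in L$ there is an $a\in\ZZ^m$ with $\|a\|_1\le2^\sigma$ and $\cost(w,l)=a\cdot\varphi(w)$.
\item[ii)] $|\cost(x,l)-\cost(w,l)|\le\Lambda(w)\|x-w\|$ for all $l\in L$ and $x,w\in W$ with $\|x-w\|\le1$.
\item[iii)] The maps $\varphi$, $\Lambda$ and $\cost$, and membership in $L$, can be computed in $T$ steps.
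\end{itemize}
The positive integers $m$ and $\sigma$ are supplied with the structure.
\end{definition}

The vector $a$ may depend on $w$ as well as on $l$. With $\varphi(w)=w$ the definition therefore covers the makespan of a schedule on identical machines, as well as linear costs such as the weighted depth of an alphabetic tree. For the Euclidean traveling salesman problem, the weights are the coordinates of the points and the features are their distances. For quadratic assignment, the features are the products of two weights.

\begin{theorem}
\label{thm:approx}
Consider a problem with $m$ features and $\sigma$-bit coefficients, whose domains are convex and contain $(0,1)^n$. Let $c\ge1$ be computable from the structure in $T\ge n$ steps. Let $A$ be a real RAM algorithm that, on every instance outside a null case, returns a $c$-approximation within $T$ steps with probability at least $p$.
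\begin{itemize}
\item[a)] If $A$ is deterministic and $p=1$, a $c$-approximation can be found deterministically on every instance in $O(nT)+\poly(m,\sigma)$ steps.
\item[b)] Let $0<\beta<1$. There is a preprocessing of $O(nT/\beta)$ steps, depending only on $n$, $T$ and $\beta$, after which the following holds. On every instance a $c$-approximation is found with probability at least $(1-\beta)p$, using a single call of $A$ and $O(T+\log(1/\beta))+\poly(m,\sigma)$ steps.
\end{itemize}
\end{theorem}

The additional ingredient is the decomposition of Frank and Tardos~\cite{FT}. We include their argument because we need it for real vectors. It uses simultaneous Diophantine approximation~\cite[Proposition~1.39]{LLL}: given a rational vector $\tilde u$ of dimension $m$ and a rational $0<\xi<1$, one can find in polynomial time an integer $1\le q\le2^{m^2}\xi^{-m}$ and a vector $h\in\ZZ^m$ with $\|q\tilde u-h\|\le\xi$.

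\begin{lemma}
\label{lemma:gap}
Given $y\in\RR^m$ and $\sigma\ge1$, one can compute in $\poly(m,\sigma)$ steps a number $\gamma(y)>0$ such that $a\cdot y=0$ or $|a\cdot y|\ge\gamma(y)$ for every $a\in\ZZ^m$ with $\|a\|_1\le2^\sigma$.
\end{lemma}

\paragraph{Proof.}
Put $\gamma(0)=1$. For $y\ne0$ let $u=y/\|y\|$ and $\xi=2^{-\sigma-2}$. By binary search, find a dyadic vector $\tilde u$ with polynomially many bits and $\|u-\tilde u\|\le2^{-m^2}\xi^{m+1}$. Compute $q$ and $h$ for $\tilde u$. Then $y'=qu-h$ satisfies $\|y'\|\le2\xi=2^{-\sigma-1}$.

If $u_i\in\{0,\pm1\}$, then $y'_i$ is an integer and hence zero. So $y'$ has fewer nonzero coordinates than $y$, and the recursion
\[
\gamma(y)=\frac{\|y\|}{q}\min\{1/2,\gamma(y')\}
\]
has depth at most $m$. For correctness, note that $q\,a\cdot u=a\cdot h+a\cdot y'$ and $|a\cdot y'|\le1/2$. If $a\cdot h\ne0$, then $|q\,a\cdot u|\ge1/2$. Otherwise $q\,a\cdot u=a\cdot y'$, and induction applies.
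\proofend

\paragraph{Proof of Theorem~\ref{thm:approx}.}
Let $G_l$ be the set of weight vectors for which $l$ is a $c$-approximation. This is a closed guarantee. Lemmas~\ref{lemma:regular} and~\ref{lemma:direction} apply, since they do not involve a checker.

Given $w$, apply Lemma~\ref{lemma:gap} to $y=(\varphi(w),c\,\varphi(w))\in\RR^{2m}$ and $\sigma+1$, and call the result $\gamma$. By i), each number $\cost(w,l)-c\cdot\cost(w,l')$ is either at most $0$ or at least $\gamma$. Put
\[
\delta=\frac{1}{1+\|w\|}\min\Bigl\{1,\frac{\gamma}{2(1+c)\Lambda(w)}\Bigr\},\qquad v=\delta(r-w)\ .
\]
Suppose that $0<t\le1$ and $w+tv\in G_l$. By ii), every $l'\in L$ satisfies
\[
\cost(w,l)-c\cdot\cost(w,l')\le(1+c)\Lambda(w)\|v\|\le\gamma/2\ .
\]
So the left side is at most $0$, and $w\in G_l$. It therefore suffices to call $A$ at a regular point of the form $w+tv$.

Choose $E$ and $\theta$ as in (\ref{eq:parameters}) for $k=2n$, $D=2D_1$ and $H=2^{D_1}H_1$. Put $t_1=\theta$ and $t_{j+1}=t_j^E$. By Lemma~\ref{lemma:direction} and Theorem~\ref{thm:scales}, fewer than $4n$ of the points $w+t_jv$, counted by their index $j$, fail to be regular.

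For a), run $A$ for $T$ steps on each of the first $4n$ points. Among the feasible outputs, return one of least cost at $w$. By Lemma~\ref{lemma:regular} one of the outputs is a $c$-approximation for $w$, and hence so is the cheapest.

For b), let $M$ be the least power of two with $M\ge4n/\beta$. The preprocessing computes $r$ and $t_1,\ldots,t_M$. On input $w$, compute $v$, choose $j\le M$ uniformly at random, and run $A$ on $w+t_jv$ for $T$ steps. This point is regular with probability at least $1-\beta$, and Lemma~\ref{lemma:regular} completes the proof.
\proofend

Jacobs asks in which situations an explicit perturbation leaves the running time unchanged. Part b) gives one such situation, up to a constant factor, the preprocessing and a small failure probability: it is enough that $T$ dominates the term $\poly(m,\sigma)$.

\section{Summary, related work and open questions}
\label{sec:summary}

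We have shown that, for checkable closed guarantees, leaving a null case out of the analysis of a real RAM algorithm costs at most a factor $O(n)$. To use the results one proceeds as follows.
\begin{enumerate}
\item Choose coordinates in which the domain is convex and contains $(0,1)^n$.
\item Prove the guarantee and the time bound on any dense set of weight vectors.
\item Provide a checker, or features as in Definition~\ref{def:features}.
\end{enumerate}
The first and third steps concern the problem alone, so they serve for all algorithms at once.

\paragraph{Scope of the results.}
Our model is narrower than that of~\cite{Jacobs}, which admits arbitrary continuous branching functions and does not charge for the tie breaking policy. Our bounds count real operations. The numbers we construct have exponentially many bits, and we make no claim about bit complexity.

Some hypothesis on the domain is needed, unless satisfying assignments can be found in polynomial time on a real RAM. The domains of~\cite{Jacobs} are only required to lie in the closure of their interior. Let the structure be a satisfiable Boolean formula, and let $L\subseteq\{\pm1\}^n$ be its set of satisfying assignments. Put
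\[
G_l=\{x\in\RR^n\mid l_ix_i\ge\|x\|/2\text{ for all }i\},\qquad W=\bigcup_{l\in L}G_l\ .
\]
The sets $G_l$ are closed convex cones of full dimension that meet only at the origin. At any other point of $W$ the good solution can be read off from the signs, and there is an equally simple checker. But a good solution at the origin is a satisfying assignment.

We have not removed the checker for arbitrary continuous costs. To see what this would involve, suppose that an arithmetic circuit of size $s$ with constants $0$ and $1$ computes $y^N(g(x)+y\,h(x,y))$, where $g$ and $h$ are polynomials and $N\le2^s$ is given. Take weights $(x,y,z)$ and two solutions, with costs $z$ and $g(x)+y\,h(x,y)$. For $y\ne0$ the cheaper one is found in $O(s)$ steps. For $y=0$ one has to compare $z$ with $g(x)$. Here $g$ is only known to have small approximative complexity in the sense of~\cite{Buergisser}, and we know of no polynomial method for this comparison.

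\paragraph{Discussion of related results.}
Null cases and the robustness theorem from which we start are due to Jacobs~\cite{Jacobs}. In computational geometry, symbolic perturbation goes back to Edelsbrunner and M\"ucke~\cite{EM} and Yap~\cite{Yap}. Yap's scheme is deterministic and handles all polynomial tests, but it may examine exponentially many coefficients. Emiris and Canny~\cite{EC} perturb along a random line, with an overhead polynomial in the degree. Seidel~\cite{Seidel} observed that a line through any nondegenerate input can be used. Irving and Green~\cite{IG} use pseudorandom directions and report a slowdown cubic in the degree. Kupfer~\cite{Kupfer} obtains an additive logarithmic overhead for tests that are products of pairwise differences, in a model that counts only the tests.

These schemes need no checker, and for tests of small degree they are faster than ours. They reproduce the run of $A$ on an infinitesimally perturbed input. Our algorithm $B$ need not reproduce that run; it only finds some good solution, and this freedom allows a bound independent of the degree. Controlled perturbation~\cite{HS} also retries with finite perturbations, but it solves a nearby instance, whereas $B$ solves the given one.

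Several of our tools have a history. Numbers obtained by repeated squaring stand in for generic points in the Witness Theorem of Blum, Cucker, Shub and Smale~\cite{BCSS}. Koiran~\cite{Koiran97,Koiran99} combined such numbers with a count of transcendence degrees to show that few members of a list of candidate points can be special for given parameters. The list in the proof of Theorem~\ref{thm:approx} follows that pattern, and the gap bound used there is that of Frank and Tardos~\cite{FT}. Theorem~\ref{thm:scales} is a quantitative form of the principle that transcendence degree bounds the rank of a valuation~\cite{Abhyankar}. What is new here, to our knowledge, is the adaptive argument of Section~\ref{sec:main}, in which each rejection by the checker uses up one scale of the input, together with the resulting bounds that are independent of the degree.

\paragraph{Directions for future work.}
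We have no lower bound showing that the factor $n$ in Theorem~\ref{thm:main} is needed. It is also open whether the checker can be dropped for all continuous costs that can be evaluated in polynomial time. Finally, one may ask for analogous results on machines with exponentials and logarithms, where Fact~\ref{fact:qe} is not available.

\end{document}
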